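# Marginal Analysis of Clustered Competing Risks Data When Every Cause of Failure Is Missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for clustered competing risks data with missing cause of failure treat the within-cluster dependence as a nuisance and recover the missing causes from the recorded ones. We ask whether the dependence can take the place of the records. We consider $k$ causes, each with its own shared frailty. The hazards and the frailty distribution are unspecified, cluster size may be informative, and no recorded cause is used. If the frailties are independent and not discrete, three subjects per cluster identify the conditional cause-specific hazards up to their order, whatever the value of $k$, while two subjects do not. For dependent frailties with rectangular support, the marginal cumulative incidence functions are identified if all clusters have at least $k$ subjects and some have at least $2k$. Neither number can be lowered. With independent frailties or proportional conditional hazards, a minimum distance estimator of the cumulative hazards converges uniformly at rate $n^{-1/2}$. For two causes with independent continuous frailties, clusters of three already give this rate for the marginal hazard ratios.

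*Keywords:* Clustered data; Competing risks; Frailty; Identifiability; Informative cluster size; Missing cause of failure.

## 1 Introduction

In multicenter studies, the time of a failure is often easier to record than its cause. In the HIV study analyzed by Zhou et al. (2021), the cause was unknown for 11,100 of 16,291 failures. Those authors estimated the marginal cause-specific hazards and cumulative incidence functions under informative cluster size, assuming that causes are missing at random (MAR). In their simulations, each cause has its own cluster-level frailty. Different clusters then mix the same $k$ hazard curves in different proportions. This raises the question of whether the curves can be separated using the failure times alone. If they can, the missingness mechanism is irrelevant.

Most work on missing causes relies on MAR, both for independent data (Lu and Tsiatis, 2001; Bakoyannis et al., 2020) and in frailty models (Lee et al., 2017). Bakoyannis et al. (2025) replaced MAR by a sensitivity analysis. Honoré (1993) showed that two durations with a common frailty identify a single hazard nonparametrically. Abbring and van den Berg (2003) treated competing risks with observed causes. For mixtures of $k$ unknown distributions, Vandermeulen and Scott (2019) showed that groups of $2k-1$ observations are necessary and sufficient. A frailty model is an infinite mixture, so their result does not apply.

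The closest mathematical results concern Kolmogorov–Arnold networks. With independent frailties and a fixed cluster size, the joint log-survival function is such a network, with $k$ nodes and one input per subject. Fronzi (2026b) proved that a nondegenerate analytic network is identifiable from $2k$ inputs and that this bound is sharp. For independent frailties and a fixed size, the count $2k$ below is thus essentially his. Using web geometry, he also proved that three inputs suffice when $k=2$ and an outer function is not an exponential polynomial. He conjectured that three suffice generically for every $k$ (Fronzi, 2026a). These results concern exact data.

We go beyond this work in three directions. First, we allow dependent frailties and informative cluster size, and find two sharp thresholds, one for the largest cluster and one for the smallest. Second, we show that with independent non-discrete frailties, three subjects suffice for every $k$, without analytic hazards. Third, we bound the error in the cumulative hazards by a constant times the error in the joint survival functions. This gives root-$n$ estimation and simultaneous confidence bands without any observed cause.

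## 2 Methodology

### 2.1 Notation and Assumptions

We observe $n$ i.i.d. clusters, and there are $k\ge2$ causes. A cluster has size $M$ and frailty vector $w\in[0,\infty)^k$. The joint distribution of $(w,M)$ is arbitrary, so cluster size may be informative. Given $(w,M)$, the subjects are i.i.d., with failure time $T$, censoring time $U$, and covariate $Z$ in a finite set $\mathcal Z$, which may be a single point. The distribution of $(U,Z)$ does not depend on $(w,M)$, and $c(t,z)=P(U>t,Z=z)$ is positive on $\mathcal Y=[0,\tau]\times\mathcal Z$. Given $(w,M,U,Z)$, the hazard of cause $l$ is
$$w_l\,\lambda_l(t;Z),\qquad l=1,\dots,k,\tag{1}$$
where $\lambda_l(\cdot\,;z)$ is positive, continuous and integrable on $(0,\tau]$.

For $y=(t,z)$, let $\Lambda_l(y)=\int_0^t\lambda_l(s;z)ds$ and $\Lambda=(\Lambda_1,\dots,\Lambda_k)^T$. We fix the scale by $\sum_z\Lambda_l(\tau;z)=1$. A *model* $\theta$ consists of $\Lambda$ and the distribution of $(w,M)$. The data are the cluster sizes and the values of $X=T\wedge U$, $I(T\le U)$ and $Z$, with follow-up ending at $\tau$.

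Define
$$L_m(u)=E\{I(M\ge m)e^{-w^Tu}\},\qquad S_m(y_1,\dots,y_m)=L_m\Big\{\sum_{j=1}^m\Lambda(y_j)\Big\}.$$
Thus $S_m$ is the probability that a cluster has at least $m$ subjects and that the first $m$ survive past $t_1,\dots,t_m$, given their covariates. Knowing the distribution of the data amounts to knowing $c$ and all the $S_m$. We call two models *equivalent* if they have the same $S_m$ for all $m$.

The marginal cumulative incidence functions and cumulative cause-specific hazards are
$$F_l(t;z)=E\int_0^t w_le^{-w^T\Lambda(s;z)}d\Lambda_l(s;z),\qquad H_l(t;z)=\int_0^t\frac{dF_l(s;z)}{S_1(s,z)}.$$
These are the parameters of Zhou et al. (2021). We consider three classes of models.

- **Class $\mathcal I$:** the $w_l$ are independent. Then $H_l=\Psi_l(\Lambda_l)$, where $\Psi_l(x)=-\log Ee^{-xw_l}$.
- **Class $\mathcal R$:** the closed convex hull of the support of $w$ is a product of intervals. This class contains $\mathcal I$ and all nonsingular multivariate log-normal frailties.
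- **Class $\mathcal P$:** the conditional hazards are proportional, $\Lambda_l(t;z)=\rho_l(z)\Lambda_l(t;z_0)$. The distribution of $w$ is unrestricted.

The following conditions are imposed only on the true model, and only where stated.

**C1.** The $\Lambda_l$ are linearly independent on $\mathcal Y$. Given any possible value of $M$, the vector $w$ is not concentrated on an affine hyperplane.

**C2.** The baselines $\Lambda_l(\cdot\,;z_0)$ are linearly independent and the functions $\rho_l$ are distinct.

**C3.** No $w_l$ has a purely discrete distribution. There are points $y,y'$ at which the $k$ ratios $\lambda_l(y)/\lambda_l(y')$ are distinct.

Conditions C1 and C3 hold if $w$ has a density and, for some $z$, the hazards are analytic and linearly independent. For $k=2$, they hold if $w$ has a density and the two hazards are not proportional to each other.

### 2.2 Identifiability

Failure times cannot reveal the names of the causes, so identification is always up to relabeling. Theorem 1 allows dependent frailties. Its proof is in Appendix A.2.

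**Theorem 1.** *(a) Suppose that $\theta$ satisfies C1 and $P(M\ge2k)>0$. Every equivalent model $\tilde\theta$ has $\tilde\Lambda=A\Lambda$ for an invertible matrix $A$. If both models are in $\mathcal P$ and C2 holds, then $A$ is a permutation matrix.*

*(b) If in addition $M\ge k$ almost surely, then $(A^T\tilde w,\tilde M)$ is distributed as $(w,M)$. In this case $A$ is also a permutation matrix when both models are in $\mathcal R$.*

*(c) Let $\mathcal M$ be a set of cluster sizes with $\sup\mathcal M<2k$ or $\min\mathcal M<k$. There are two equivalent models in $\mathcal I$, both satisfying C1 and having $\mathcal M$ as the support of $M$, whose marginal hazards differ under every relabeling.*

Thus a set of cluster sizes guarantees identification in $\mathcal R$, or in $\mathcal I$, if and only if $\min\mathcal M\ge k$ and $\sup\mathcal M\ge2k$. The condition on the smallest cluster is due to informative cluster size: if size were known to be independent of $w$, small clusters could be discarded.

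Theorem 2 shows that with independent non-discrete frailties, the required size does not grow with $k$. Recall that a generalized gamma convolution (GGC) is a distribution with $\Psi'(x)=b+\int_0^\infty(x+s)^{-1}\sigma(ds)$, for some $b\ge0$ and a positive measure $\sigma$. This infinite-dimensional family contains the gamma, positive stable, inverse Gaussian and log-normal distributions (Bondesson, 1992). The proof is in Appendix A.3.

**Theorem 2.** *Let $\theta\in\mathcal I$ satisfy C1 and C3, with $M\ge3$ almost surely. Every equivalent model with independent frailties and at most $k$ causes has exactly $k$ causes and, after relabeling, the same $\Lambda$. It also has the same frailty distributions, and hence the same $F_l$ and $H_l$, if $M\ge k$ almost surely or if all frailties in both models are GGCs. For $M\equiv2$, the first conclusion fails for every $k\ge2$, even among GGCs.*

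### 2.3 Estimation Approach

We extend inverse cluster size weighting from subjects to tuples of subjects. Let $\hat c(t,z)$ be the frequency of $z$ times the Kaplan–Meier estimator of $P(U>t\mid Z=z)$, both computed with weights $1/M_i$. Define
$$\hat S_m(y_1,\dots,y_m)=\frac1n\sum_{i:M_i\ge m}\frac{(M_i-m)!}{M_i!}\sum_{j_1,\dots,j_m}\prod_{r=1}^m\frac{I(X_{ij_r}>t_r,\,Z_{ij_r}=z_r)}{\hat c(y_r)},$$
where the inner sum is over ordered tuples of distinct subjects. Put $d(S,S')=\max_{m\le2k}\|S_m-S'_m\|_\infty$, and write $S_\theta$ for the functions generated by $\theta$.

The parameter space $\Theta$ consists of the models in the chosen class, $\mathcal I$ or $\mathcal P$, with $E\log(1+\|w\|)\le K$ and $\Lambda\in\mathcal H$. Here $\mathcal H$ is any set of cumulative hazards as in Section 2.1 that is compact in the supremum norm and invariant under relabeling. For example, one may take all normalized $\lambda_l=t^{a_l}e^{f_l(t;z)}$, with $a_l$ in a compact subset of $(-1,\infty)$ and $f_l$ in a ball of bounded Lipschitz functions.

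The estimator $\hat\theta_n$ minimizes $d(\hat S,S_\theta)$ over $\Theta$ to within $n^{-1/2}$. We also define the confidence set
$$\mathcal C_n=\{\theta\in\Theta:\sqrt n\,d(\hat S,S_\theta)\le\hat q_\alpha\},$$
where $\hat q_\alpha$ is the $1-\alpha$ quantile of $\sqrt n\,d(\hat S^*,\hat S)$ under the cluster bootstrap.

### 2.4 Asymptotic Properties

Let the true model $\theta_0\in\Theta$ satisfy C1 and one of the following.

- **D1.** The class is $\mathcal P$, C2 holds, and $P(M\ge2k)>0$.
- **D2.** The class is $\mathcal I$, $P(M\ge2k)>0$, and $M\ge k$ almost surely.
- **D3.** The class is $\mathcal I$, C3 holds, and $M\ge k+1$ almost surely.

Each $\theta\in\Theta$ is labeled so as to minimize $\|\Lambda-\Lambda_0\|_\infty$. Theorem 3 states that separating the causes is a well-posed problem. Its proof is in Appendix A.4.

**Theorem 3.** *(a) There is a constant $K_0$, depending on $\theta_0$ and $\Theta$, such that*
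$$\|\Lambda-\Lambda_0\|_\infty\le K_0\,d(S_\theta,S_{\theta_0})\qquad\text{for all }\theta\in\Theta.$$

*(b) Suppose that the class is $\mathcal I$, that $M\ge k+1$ almost surely, and that the $\Lambda_{0,l}$ are linearly independent on $[0,t]\times\mathcal Z$ for every $t>0$. For each $t_*\in(0,\tau)$ there is a constant $K_1$ such that, for all $\theta\in\Theta$,*
$$\max_{l,z}\sup_{t_*\le t\le\tau}\big|(H_l-H_{0,l})(t;z)-(H_l-H_{0,l})(t_*;z)\big|\le K_1\,d(S_\theta,S_{\theta_0}).$$

*(c) If $M\ge k$ almost surely, then $\max_l\|F_l-F_{0,l}\|_\infty\to0$ as $d(S_\theta,S_{\theta_0})\to0$.*

Theorem 4 gives the statistical consequences. Its proof is in Appendix A.5.

**Theorem 4.** *We have $P(\theta_0\in\mathcal C_n)\to1-\alpha$. Under the respective conditions of Theorem 3, and uniformly over $\theta\in\mathcal C_n\cup\{\hat\theta_n\}$, the left sides in (a) and (b) are $O_p(n^{-1/2})$ and the error in (c) is $o_p(1)$.*

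Under D1, the conditional hazard ratios $\rho_l(z)$ are therefore estimated at rate $n^{-1/2}$, whatever the dependence among the frailties. Under the conditions of (b), the same holds for the hazard ratios in the marginal proportional cause-specific hazards model, because these are ratios of increments of $H_l$. Envelopes over the labeled members of $\mathcal C_n$ give conservative simultaneous bands, of width $O_p(n^{-1/2})$ for the parameters in (a) and (b).

## 3 Examples

The simulations of Zhou et al. (2021) use two independent positive stable frailties and cluster sizes between 20 and 60 that depend on the frailties. One baseline hazard is constant and the other is Gompertz or Weibull. If their normal covariate is replaced by one with finitely many values, D2, D3 and the conditions of Theorem 3(b) all hold. The marginal regression coefficients can then be estimated at rate $n^{-1/2}$ after deleting every cause of failure and all but three randomly chosen subjects in each cluster.

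Below the thresholds, the ambiguity can be large. In the first construction of Appendix A.2, take $k=2$ and $(p_1,\dots,p_4)=(1,2,3,6)/6$. The weights $|d_i|$ are proportional to $(6,15,10,1)$. This gives two Poisson frailty models that clusters of three cannot distinguish. The causes occur in the ratio $3:5$ in one model and $15:1$ in the other.

## 4 Discussion

We have shown that within-cluster dependence can replace the recorded causes, and have determined how large the clusters must be. Since no cause is used, the results hold under every missingness mechanism. They also make MAR refutable within class $\mathcal I$, by comparing a MAR analysis with the bands of Section 2.4. Naming the estimated components requires outside information, such as which of two causes is more frequent.

The price is the frailty structure (1), which Zhou et al. (2021) do not need for their method. Some further restriction is also unavoidable. If $\lambda_1>a\lambda_2$ for a constant $a>0$, the identity $w_1\lambda_1+w_2\lambda_2=w_1(\lambda_1-a\lambda_2)+(w_2+aw_1)\lambda_2$ gives an equivalent model for all cluster sizes. Theorem 1 shows that such linear changes are the only ambiguity above the thresholds.

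Several questions remain open. We proved consistency, but no rate, for the cumulative incidence functions. We did not treat continuous covariates or derive a limiting distribution for $\hat\theta_n$. The constants in Theorem 3 are not explicit and can be expected to be large when the hazards are nearly proportional. Finally, the minimization is not convex, and we have not studied its computation or finite-sample performance.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

We use two standard facts. A finite measure is determined by its Laplace transform on any nonempty open set where the transform is finite. Each $\Psi_l$ is nondecreasing, concave and analytic on $(0,\infty)$, with $\Psi_l(0)=0$.

**Lemma 1.** *Let $\gamma:\mathcal Y\to\mathbb R^N$ be continuous, $C^1$ in $t\in(0,\tau)$, and zero at $t=0$. Let $V$ be the span of its range. If $m\ge\dim V$, the sums $\sum_{j=1}^m\gamma(y_j)$ cover a nonempty open subset of $V$.*

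*Proof.* The vectors $\partial_t\gamma(y)$ span $V$. Choose $\dim V$ points at which they form a basis, set the remaining $t_j$ to zero, and apply the inverse function theorem. ∎

In particular, under C1 there is an open box $B$, with closure in $(0,\infty)^k$, on which the sum map has a $C^1$ local inverse:
$$\sum_{j=1}^k\Lambda\{y_j(v)\}=v,\qquad v\in B.\tag{2}$$

The next lemma is the classical finiteness of the rank of a planar web, due to Abel and Bol (see Pereira and Pirio, 2015).

**Lemma 2.** *Let $v_1,\dots,v_N$, $N\ge2$, be $C^1$ near a point of $\mathbb R^2$ at which they vanish and have pairwise linearly independent gradients. The tuples of analytic germs $(g_1,\dots,g_N)$ at $0$ satisfying $\sum_rg_r(v_r)=0$ form a finite-dimensional space.*

*Proof.* For a nonzero tuple, let $p$ be the lowest order at which some $g_r$ has a nonzero Taylor coefficient. Expansion at the base point gives $\sum_rg_r^{(p)}(0)(\nabla v_r^T\xi)^p=0$ for all $\xi\in\mathbb R^2$. If $p\ge N-1$, these powers are linearly independent, by the Vandermonde determinant. Hence $p<N-1$, and a tuple is determined by its coefficients of order below $N-1$. ∎

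An *exponential polynomial* is a finite sum $\sum_rP_r(x)e^{-a_rx}$, with polynomials $P_r$ and distinct complex $a_r$.

**Lemma 3.** *(a) Let $f$ be analytic on $(0,\infty)$. If the translates $f(x+\cdot)$, for $x$ in an interval, span a finite-dimensional space of functions on some interval, then $f$ is an exponential polynomial.*

*(b) If $\Psi_l$ or $\Psi_l'$ is an exponential polynomial, then $w_l$ is discrete.*

*Proof.* (a) All derivatives with respect to $x$ lie in the same space, so they are linearly dependent. Thus $f$ solves a linear differential equation with constant coefficients.

(b) In either case $\Psi=\Psi_l$ is an exponential polynomial. On the closed right half-plane, $e^{-\Psi(\zeta)}=Ee^{-\zeta w_l}$, so $\operatorname{Re}\Psi\ge0$ there.

Suppose that some $a_r\notin[0,\infty)$. Then $\max_r\operatorname{Re}(-a_re^{i\vartheta})>0$ on an open set of angles $|\vartheta|<\pi/2$. For all but finitely many of them, the maximizing $r$ is unique and $a_re^{i\vartheta}$ is not real. Along such a ray, that term dominates and winds around the origin, contradicting $\operatorname{Re}\Psi\ge0$. So all $a_r\ge0$, and the $P_r$ are real.

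By concavity and monotonicity, the term with $a_r=0$ is affine. If the other polynomials had maximal degree $p\ge1$, then $\operatorname{Re}\Psi(is)=s^p\chi(s)+O(s^{p-1})$, where $\chi$ is a nonzero trigonometric sum with mean zero. This is impossible, because $\liminf_{s\to\infty}\chi(s)<0$. Hence
$$Ee^{-xw_l}=\exp\Big(-b_0-b_1x-\sum_rc_re^{-a_rx}\Big).$$
Expanding the exponential shows that this is the Laplace transform of a discrete measure. ∎

### A.2 Proof of Theorem 1

**(a)** Apply Lemma 1 to $\gamma=(\Lambda,\tilde\Lambda)$, whose span $V$ has dimension at most $2k$. It gives $L_{2k}(u)=\tilde L_{2k}(\tilde u)$ for $(u,\tilde u)$ in an open subset of $V$. Both sides are Laplace transforms of measures on the dual of $V$, so these measures coincide. Hence the random function $w^T\Lambda$ on $\{M\ge2k\}$ has the same distribution as $\tilde w^T\tilde\Lambda$ on $\{\tilde M\ge2k\}$. By C1, the support of this distribution spans the $k$-dimensional space generated by the $\Lambda_l$. The $\tilde\Lambda_l$ must be a basis of the same space, so $\tilde\Lambda=A\Lambda$.

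In class $\mathcal P$, this gives
$$\sum_rA_{lr}\{\rho_r(z)-\tilde\rho_l(z)\}\Lambda_r(t;z_0)=0.$$
By C2, each row of $A$ has just one nonzero entry, which equals one by the normalization.

**(b)** For $m\ge k$, (2) gives $L_m(v)=\tilde L_m(Av)$ on $B$. This proves the first claim. In class $\mathcal R$, the matrix $A^T$ therefore maps one product of intervals onto another. The intervals are bounded below, and they are nondegenerate by C1. The edge directions of such a product are exactly the coordinate directions, and an invertible linear map takes edges to edges. So $A$ again has one nonzero entry in each row, and is a permutation matrix.

**(c)** We use no covariate effects. We ignore the normalization, which can be restored by rescaling the frailties. Let $\pi(t)=1-e^{-t}$ and $\Lambda^{(p)}=-\log(1-p\pi)$ for $0<p\le1$. These functions are linearly independent, since their derivatives with respect to $\pi$ have distinct poles.

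Give $\Lambda^{(p)}$ a Poisson frailty with mean $a/p$. Its marginal cumulative hazard is $a\pi$, and its contribution to the negative log-survival function of $m$ subjects is $aQ(p)$, where
$$Q(p)=p^{-1}\Big[1-\prod_{j=1}^m\{1-p\pi(t_j)\}\Big]$$
is a polynomial of degree at most $m-1$. For $p_1<\dots<p_N$, the divided difference weights $d_i=\prod_{r\ne i}(p_i-p_r)^{-1}$ alternate in sign and satisfy
$$\sum_{i=1}^Nd_iQ(p_i)=0\qquad\text{if }m<N.\tag{3}$$
Identities of this kind also underlie the lower bounds of Vandermeulen and Scott (2019) and Fronzi (2026b).

*Case $\sup\mathcal M<2k$.* Take $N=2k$ and $M$ independent of $w$. Form one model from the odd indices and one from the even indices, with $a=|d_i|$. They are equivalent by (3). Choose $p_{2k}=1$ and the other $p_i$ close to zero. Then $|d_{2k}|$ is smaller than all the other $|d_i|$, so $|d_{2k}|\pi$ is a marginal cumulative hazard in only one of the models.

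*Case $m_0=\min\mathcal M<k$.* Take $N=k$ and $\Lambda_l=\Lambda^{(p_l)}$. For small $\eta\ge0$, let $\mu_\eta$ be the distribution of independent $w_l$, each the sum of a unit exponential variable and an independent Poisson variable with mean $(1+\eta d_l)/p_l$. By (3), $\mu_0$ and $\mu_\eta$ give the same distribution for $m_0$ subjects.

Let $\mu^*=\mu_0\wedge\mu_\eta$, or $\mu^*=0$ if $\mathcal M=\{m_0\}$. In both models, divide $\mu^*$ among the sizes in $\mathcal M\setminus\{m_0\}$ in the same positive proportions. Assign the remainder, $\mu_0-\mu^*$ or $\mu_\eta-\mu^*$, to size $m_0$. The models agree on the larger sizes by construction, and on size $m_0$ by subtraction. Condition C1 holds because $w$ has a density. Finally,
$$H_l=\log(1+\Lambda_l)+(1+\eta d_l)\pi,$$
and only finitely many values of $\eta$ can give a relabeling of the hazards at $\eta=0$. ∎

### A.3 Proof of Theorem 2

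Both models have $M\ge3$, so
$$\sum_l\Psi_l\Big\{\sum_{j=1}^3\Lambda_l(y_j)\Big\}-\sum_r\tilde\Psi_r\Big\{\sum_{j=1}^3\tilde\Lambda_r(y_j)\Big\}=0.\tag{4}$$
The first two subjects define a planar web. The third only translates the outer functions, so each of its values gives a relation for the same web.

Put $y_1=(s,z)$ and $y_2=(s',z')$, near the points in C3. To each cause of either model attach the function $v(s,s')=\Lambda_\bullet(y_1)+\Lambda_\bullet(y_2)$ and the slope $\lambda_\bullet(y_1)/\lambda_\bullet(y_2)$, where $\bullet$ denotes that cause. Start with an open rectangle on which the $k$ true slopes are distinct. Shrink it, one pair of causes at a time, until any two slopes are either identical or nowhere equal.

If two slopes are identical, the ratio of the two hazards is a function of $s$ alone and also of $s'$ alone, so it is constant. The two functions $v$ are then increasing affine functions of each other. Group the causes by slope. Each group contains at most one true cause.

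Write $y$ for $y_3$, and let $b_l,\tilde b_r>0$ be the values of the functions $v$ at the center of the rectangle. The group containing true cause $l$ contributes $g_{l,y}(v_l-b_l)$ to (4), where
$$g_{l,y}(u)=\Psi_l\{b_l+\Lambda_l(y)+u\}-\sum_{r\text{ in the group}}\tilde\Psi_r\{\tilde b_r+\tilde\Lambda_r(y)+\kappa_ru\}$$
and the $\kappa_r$ are positive constants. These functions are analytic on a fixed interval around zero. Any group without a true cause contributes a term of the same kind. By Lemma 2, the functions $g_{l,y}$, $y\in\mathcal Y$, span a finite-dimensional space $\mathcal E_l$.

If the sum over $r$ were empty, Lemma 3 would make $w_l$ discrete. So each of these $k$ groups contains a cause of $\tilde\theta$. It contains exactly one, since $\tilde\theta$ has at most $k$ causes. Give that cause the label $l$. With $y=(t,z'')$, direct differentiation gives
$$\{\kappa_l\partial_t-\tilde\lambda_l(y)\partial_u\}g_{l,y}(u)=\{\kappa_l\lambda_l(y)-\tilde\lambda_l(y)\}\,\Psi_l'\{b_l+\Lambda_l(y)+u\}.$$
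The left side lies in the finite-dimensional space $\mathcal E_l+\partial_u\mathcal E_l$. If the first factor on the right were nonzero at some $y$, it would be nonzero on an interval of $t$, and Lemma 3 would again contradict C3. Hence $\tilde\Lambda_l=\kappa_l\Lambda_l$, and the normalization gives $\kappa_l=1$.

If $M\ge k$, then (2) gives $L_1=\tilde L_1$ on $B$, so the frailty distributions agree. In general, $g_{l,y}$ is now a translate of $\Psi_l-\tilde\Psi_l$, which is an exponential polynomial by Lemma 3(a). For GGCs, the integral representation shows that $\Psi_l'-\tilde\Psi_l'$ is bounded at infinity along every complex ray except the negative axis. A nonconstant exponential polynomial is unbounded along infinitely many rays. Thus $\Psi_l(x)-\tilde\Psi_l(x)=a_lx$. Now (4) gives $\sum_la_l\Lambda_l=0$, so all $a_l=0$ by C1.

For the last claim, put $x(t)=(1+t/\tau)/3$ and
$$f_1(x)=x,\qquad f_2(x)=\frac{1+x}{1-x},\qquad f_3(x)=\frac{x}{1-x^2}.$$
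These increasing functions satisfy
$$\{f_1(x)+f_1(x')\}\{f_2(x)+f_2(x')\}=2(1+x)(1+x')\{f_3(x)+f_3(x')\}.$$
Define the cumulative hazards $\Gamma_r=\{f_r(x)/f_r(1/3)-1\}/2$ for $r\le3$, and $\Gamma_4=\log\{3(1+x)/4\}$. With $u_r=\Gamma_r(t)+\Gamma_r(t')$, the identity becomes
$$(1+u_1)(1+u_2)=(1+u_3)e^{u_4}.$$
For pairs, unit exponential frailties on $\Gamma_1$ and $\Gamma_2$ are therefore equivalent to a unit exponential frailty on $\Gamma_3$ and the constant frailty one on $\Gamma_4$. For $k>2$, add to both models the causes $e^{lt}-1$, $l=3,\dots,k$, with exponential frailties. The first model satisfies C1 and C3, because its hazards are analytic and linearly independent. ∎

### A.4 Proof of Theorem 3

We argue by contradiction with normalized differences, as is usual for inverse bounds in mixture models (Wei and Nguyen, 2020). Here the differences are infinite-dimensional, and the main task is to show that they have a uniformly convergent subsequence. The averaging used for this comes from the regularity theory of functional equations (Járai, 2005). We drop the subscript $0$ from the true parameters.

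**Step 1: convergence.** Let $\theta_n\in\Theta$ satisfy $\delta_n=d(S_{\theta_n},S_{\theta_0})\to0$. By compactness and tightness, every subsequence has a further subsequence along which $\Lambda_n$ converges uniformly and $(w_n,M_n\wedge2k)$ converges in distribution. The limit belongs to the same class and has the true $S_m$ for $m\le2k$. The identification of $\Lambda$ in Theorems 1 and 2 uses only these functions. Hence $\Lambda_n\to\Lambda$.

By (2), the limit also has the true $L_m$ for $k\le m\le2k$. Thus $L_{n,m}\to L_m$, together with first derivatives, locally uniformly on $(0,\infty)^k$.

If $M\ge k$, it follows that $w_n\to w$ in distribution. The integral inside the expectation defining $F_l$ is bounded by one. By integration by parts, it is continuous in $(w,\Lambda)$, uniformly in $t$. This proves (c).

**Step 2: compactness of the normalized differences.** If (a) fails, there is a sequence with $\epsilon_n=\|\Lambda_n-\Lambda\|_\infty>0$ and $\delta_n/\epsilon_n\to0$. Then $\delta_n\to0$, and $\epsilon_n\to0$ by Step 1. Let $m=2k$ under D1 or D2, and $m=k+1$ under D3. Put
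$$L=L_m,\qquad h_n=(\Lambda_n-\Lambda)/\epsilon_n,\qquad G_n=(L_{n,m}-L)/\epsilon_n.$$
By C1, the matrix $\nabla^2L(u)=E\{I(M\ge m)ww^Te^{-w^Tu}\}$ is positive definite. The mean value theorem gives
$$G_n(u)+\nabla L(u)^T\sum_{j=1}^mh_n(y_j)\to0,\qquad u=\sum_{j=1}^m\Lambda(y_j),\tag{5}$$
uniformly while $u$ stays in a compact subset of $(0,\infty)^k$.

Place $k$ subjects at the points $y_j(v)$ in (2), one at an arbitrary $y$, and the rest at time zero. With $x=\Lambda(y)$ and $q_n(v)=\sum_{j=1}^kh_n\{y_j(v)\}$, we obtain
$$G_n(x+v)+\nabla L(x+v)^T\{h_n(y)+q_n(v)\}\to0\tag{6}$$
uniformly on $\mathcal Y\times B$. In particular, the $G_n$ are uniformly bounded on $\Omega=\Lambda(\mathcal Y)+B$.

Let $\varphi\ge0$ be a nonzero smooth function with compact support in $B$. Multiply (6) by $\nabla\varphi(v)$ and integrate, using integration by parts in the term containing $h_n(y)$. This yields $J(x)h_n(y)=R_n(x)+o(1)$ uniformly in $y$, where
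$$J(x)=\int_B\varphi(v)\nabla^2L(x+v)\,dv,$$
$$R_n(x)=\int_\Omega G_n(u)\nabla\varphi(u-x)\,du+\int_B\{\nabla L(x+v)^Tq_n(v)\}\nabla\varphi(v)\,dv.$$
On a neighborhood of $[0,1]^k$, the matrix $J$ is smooth and positive definite. Derivatives of $R_n$ fall only on $\varphi$ and $L$, so the $R_n$ are bounded in $C^2$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to some $R$. Along it,
$$h_n\to h=(J^{-1}R)\circ\Lambda\quad\text{uniformly.}$$
The limit is $C^1$ in $t\in(0,\tau)$, vanishes at $t=0$, and satisfies $\|h\|_\infty=1$ and $\sum_zh(\tau;z)=0$. By (5),
$$\nabla L(u)^T\sum_{j=1}^mh(y_j)\ \text{ depends on }y_1,\dots,y_m\text{ only through }u\in(0,\infty)^k.\tag{7}$$
It suffices to show that $h=A\Lambda$ with $A$ diagonal. The normalization then forces $A=0$, which contradicts $\|h\|_\infty=1$. Write $q=\lim q_n$, which is $C^1$ on $B$.

**Step 3: a consequence of independence.** In class $\mathcal I$, let $m'\le2k$ satisfy $M\ge m'$ almost surely. Evaluating $S_{m'}$ at time zero shows that $P(M_n<m')\le\delta_n$. Taking logarithms, we obtain, uniformly in the $y_j$,
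$$\sum_l\Psi_{n,l}\Big\{\sum_{j=1}^{m'}\Lambda_{n,l}(y_j)\Big\}-\sum_l\Psi_l\Big\{\sum_{j=1}^{m'}\Lambda_l(y_j)\Big\}=O(\delta_n).\tag{8}$$
Call a function on $B$ *additive* if it is a sum of functions of single coordinates. Pointwise limits preserve this property. Divide (8) by $\epsilon_n$ and expand as in (5). It follows that
$$v\mapsto\sum_l\Psi_l'\{\Lambda_l(y)+v_l\}\,q_l(v)\ \text{ is additive.}\tag{9}$$
This holds for $y$ at time zero if $M\ge k$, and for every $y$ if $M\ge k+1$. The terms containing $h_l(y)$ have been dropped because they are already additive.

**Step 4: cases D1 and D2.** Apply Lemma 1 to $\gamma=(\Lambda,h)$. The sums over $2k$ subjects cover an open subset of its span $V$. By C1, the projection of this subset on the first $k$ coordinates is open. If $(0,b)\in V$, then (7) gives $\nabla L(u)^Tb=0$ on that projection. Hence $b^T\nabla^2L(u)b=0$, so $b=0$. Thus $V$ is the graph of a linear map, and $h=A\Lambda$.

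Under D1, linearizing $\Lambda_{n,l}(t;z)=\rho_{n,l}(z)\Lambda_{n,l}(t;z_0)$ shows that $h_l(\cdot\,;z)-\rho_l(z)h_l(\cdot\,;z_0)$ is a multiple of $\Lambda_l(\cdot\,;z_0)$. This function equals $\sum_rA_{lr}\{\rho_r(z)-\rho_l(z)\}\Lambda_r(\cdot\,;z_0)$. So $A$ is diagonal by C2.

Under D2, we have $q(v)=Av$, and (9) gives
$$A_{lr}\Psi_l''(v_l)+A_{rl}\Psi_r''(v_r)=0,\qquad l\ne r.$$
No $\Psi_l''$ is constant on an interval. Otherwise $\Psi_l'$ would be affine, nonnegative and nonincreasing on $(0,\infty)$, hence constant, and $w_l$ would be degenerate. So $A$ is diagonal.

**Step 5: case D3.** We first choose $v\in B$ so that the $2k$ functions of $y$
$$\Psi_l'\{\Lambda_l(y)+v_l\},\quad\Psi_l''\{\Lambda_l(y)+v_l\},\qquad l=1,\dots,k,\tag{10}$$
are linearly independent. Choose the coordinates in turn. Let $\mathcal E$ be the span of the functions already chosen, and regard $f(s)=\Psi_l'\{\Lambda_l(\cdot)+s\}$ as a curve in $C(\mathcal Y)/\mathcal E$. If $f(s)$ and $f'(s)$ were dependent for every admissible $s$, then $f$ would stay in a one-dimensional subspace on some interval. Lemma 3 and C3 exclude this, so a suitable $v_l$ exists. Now shrink $B$ so that the values of (10) at some fixed $2k$ points form an invertible matrix for all $v\in B$.

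Fix $a\ne b$. The derivative of (9) with respect to $v_a$ is
$$\Psi_a''\{\Lambda_a(y)+v_a\}q_a(v)+\sum_l\Psi_l'\{\Lambda_l(y)+v_l\}\partial_aq_l(v),$$
and it does not depend on $v_b$. Solving these equations at the $2k$ points shows that each $\partial_aq_l$ is differentiable in $v_b$. Differentiating in $v_b$ then gives a linear relation among the functions (10), in which $\Psi_a''$ has coefficient $\partial_bq_a$. Hence $\partial_bq_a=0$, and $q_a$ depends only on $v_a$.

By the definition of $q$, we now have $q_a'(v_a)=\partial_th_a(y_j)/\lambda_a(y_j)$ for each $j\le k$. This quantity is a function of $t_1$ alone and also of $t_2$ alone, so it is constant. Therefore $q(v)=Av+b_0$, with $A$ diagonal and $b_0$ constant.

Put $\bar h=h-A\Lambda$. For $u=\Lambda(y)+v$, we have $h(y)+q(v)=\bar h(y)+Au+b_0$. If $y$ and $y'$ are close, the boxes $\Lambda(y)+B$ and $\Lambda(y')+B$ overlap. On the overlap, (7) gives $\nabla L(u)^T\{\bar h(y)-\bar h(y')\}=0$. Positive definiteness of $\nabla^2L$ gives $\bar h(y)=\bar h(y')$. Thus $\bar h$ is constant in $t$, and it vanishes at $t=0$. So $h=A\Lambda$, which completes the proof of (a).

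**Step 6: proof of (b).** By tightness, the $H_l$ are bounded over $\Theta$. It is therefore enough to obtain the bound $O(\delta_n)$ along every sequence with $\delta_n\to0$. Let $a=\min_{l,z}\Lambda_l(t_*;z)>0$. Linear independence near time zero allows us to choose $B=\prod_lB_l\subset(0,a)^k$ in (2).

Put $g_{n,l}=\Psi_{n,l}-\Psi_l$. Equation (8) with $m'=k+1$, together with (a), gives
$$\sum_lg_{n,l}\{\Lambda_l(y)+v_l\}=O(\delta_n)$$
uniformly on $\mathcal Y\times B$. Varying only $v_l$ shows that $g_{n,l}$ has oscillation $O(\delta_n)$ on each open interval $\Lambda_l(y)+B_l$. Finitely many of these intervals cover $[a,\max_y\Lambda_l(y)]$, so the oscillation there is also $O(\delta_n)$. For $t\ge t_*$, part (a) gives $(H_{n,l}-H_l)(y)=g_{n,l}\{\Lambda_l(y)\}+O(\delta_n)$. Taking differences proves (b). ∎

### A.5 Proof of Theorem 4

The process $\hat S_m\prod_r\hat c(y_r)$ is an average of i.i.d. cluster terms with mean $S_m\prod_rc(y_r)$. Each term is the mass that a random subprobability measure gives to an orthant within a covariate cell. Brackets for these sets, of mass $\epsilon^2$ under the mean measure, give $L_2$ brackets of size $\epsilon$ for the cluster terms. Polynomially many brackets suffice, so the class is Donsker. The same argument applies to the weighted counting and at-risk processes that define $\hat c$.

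The Kaplan–Meier map and division are Hadamard differentiable, because $cS_1$ is bounded away from zero. By the functional delta method and its bootstrap version (van der Vaart and Wellner, 1996, Sections 3.6 and 3.9), $\sqrt n(\hat S-S_{\theta_0})$ converges weakly to a tight centered Gaussian process, and the cluster bootstrap is consistent. This process is nonzero, so its norm has a continuous distribution. The coverage statement follows.

By the triangle inequality, $d(S_\theta,S_{\theta_0})=O_p(n^{-1/2})$ in outer probability, uniformly over $\mathcal C_n\cup\{\hat\theta_n\}$. Theorem 3 gives the remaining statements. ∎
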